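\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\row}{\mathrm{r}}
\newcommand{\col}{\mathrm{c}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A short derivation of fast least squares for\\ hierarchically block separable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds of Ho and Greengard for least squares problems with an $M \times N$ hierarchically block separable (HBS) matrix. Their method treats the equations of the HBS representation as equality constraints and enforces them by weighting and iteration. We use the identity blocks in the interpolation matrices to solve these constraints outright. One QR factorization per tree node then turns the squared residual into a constant plus a sum of squares, all of which can be made to vanish. In exact arithmetic, this gives the minimum-norm or Tikhonov-regularized solution for a matrix of any shape and rank. Suppose that $M \geq N$ and that the matrix is given in compressed form on a tree with $\bigO(M+N)$ nodes, bounded degree, and bounded leaf size. Then the cost is $\bigO(M+N)$ for bounded off-diagonal ranks, and $\bigO(M+N)$, $\bigO(M+N^{3/2})$, and $\bigO(M+N^{2})$ under the standard models of rank growth in 1D, 2D, and 3D. These bounds also cover compression when small proxy matrices are available.
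\end{abstract}

\section{Introduction}
Fitting data by radial basis functions or by equivalent charges leads to large, dense least squares problems. Given $A \in \C^{M \times N}$, $b \in \C^{M}$, and $\mu \geq 0$, we seek the minimizer of least norm of
\begin{equation}
 \varphi(x) = \|Ax - b\|^{2} + \mu^{2} \|x\|^{2},
 \label{eq:objective}
\end{equation}
where norms are Euclidean. For $\mu = 0$ this is the pseudoinverse solution $A^{+} b$, which covers both over- and underdetermined systems. For $\mu > 0$ it is the Tikhonov solution. Dense methods need $\bigO(MN^{2})$ operations when $M \geq N$.

Ho and Greengard \cite{HG14} showed that much less work suffices when $A$ is a full-rank hierarchically block separable (HBS) matrix \cite{GYM}. Their main result is the set of bounds in Table~\ref{tab:complexity}, for a precomputation done once and a solution phase done for each $b$. They embed the problem in a sparse one with equality constraints, replace the constraints by heavily weighted rows, and estimate the fill in a sparse QR factorization. The constraints are then restored by deferred correction \cite{BV}, whose rapid convergence requires that the embedded matrix be reasonably well conditioned.

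\begin{table}[ht]
 \centering
 \caption{Operation counts for $M \geq N$, under the assumptions on the tree and the ranks in Corollary~\ref{cor:complexity}.}
 \label{tab:complexity}
 \medskip
 \begin{tabular}{lll}
  \hline
  Off-diagonal ranks & Precomputation & Solution\\
  \hline
  bounded, or 1D growth & $\bigO(M+N)$ & $\bigO(M+N)$\\
  2D growth & $\bigO(M+N^{3/2})$ & $\bigO(M+N\log N)$\\
  3D growth & $\bigO(M+N^{2})$ & $\bigO(M+N^{4/3})$\\
  \hline
 \end{tabular}
\end{table}

Solvers without iteration are known for the essentially equivalent class of hierarchically semiseparable (HSS) matrices \cite{CGP,DC}. The simplest one for least squares that we know, and the closest to this work, is the URV factorization of Xi, Xia, Cauley, and Balakrishnan \cite{XXCB}, as generalized by Wilber, Epperly, and Barnett \cite{WEB}; see \cite[\S2.4]{LL} for a recent account. It uses up to three unitary factorizations at each node: one to reduce the number of rows, one to put zeros in the column basis, and one to triangularize part of the diagonal block. From the results it assembles the generators of a smaller HSS matrix, on which it recurses. Its back substitution assumes full column rank.

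In this paper, we obtain Table~\ref{tab:complexity} from two observations.
\begin{enumerate}
 \item[(i)] Each constraint can be solved for some of its variables, because each interpolation matrix contains an identity block. The pair $(x, Ax)$ is then generated from free parameters by a recursion that runs only from the root to the leaves (Lemma~\ref{lem:free}).
 \item[(ii)] For such a recursion, one QR factorization per node and the Pythagorean theorem express $\varphi$ as a sum of squares from which a minimizer can be read off (Proposition~\ref{prop:squares}).
\end{enumerate}
There is no weight, iteration, or fill to analyze. In contrast with URV, the generators are never transformed and no reduced HSS matrices are constructed. Bounded block sizes come from the same factorization that eliminates the variables, and no assumption on the rank or shape of $A$ is needed. The gain over URV lies in the length and generality of the argument; the asymptotic cost is not improved.

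The ingredients are classical. Step (i) is the direct elimination method for constraints \cite{Bjorck}, applied one node at a time, and the column operation it uses also appears in the skeletonization factorization of Ho and Ying \cite{HY}. It leaves a linear-quadratic control problem on a tree. Step (ii) is the Riccati recursion for such problems \cite{FKDJ,Steinbach} in square-root form \cite{DM}, and passes triangular factors upward much as multifrontal QR does \cite{Davis}. Our contribution is the reduction of HBS least squares to this recursion. None of these works is needed for the proofs.

\emph{Remark.} We count operations in exact arithmetic, allowing square roots and tests for zero. As in \cite{HG14}, the growth law for the ranks and the availability of proxy matrices for compression are inputs to the analysis. We state them as hypotheses and refer to \cite{HG12,MR} for their origin in potential theory.

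Section~\ref{sec:hbs} recalls HBS matrices and their compression. Steps (i) and (ii) are carried out in sections~\ref{sec:constraints} and~\ref{sec:algorithm}. Section~\ref{sec:complexity} counts operations and states the main theorem, and section~\ref{sec:conclusion} notes some extensions.

\section{HBS matrices}
\label{sec:hbs}
The material in this section is standard \cite{GYM,HG12,MR}. Fix a tree of depth $\lambda$, with the root at level $0$. Its leaves partition the row indices into sets $I_{i}$ and the column indices into sets $J_{i}$. At any other node, $I_{i}$ and $J_{i}$ are the unions of the sets of its children. Empty sets, vectors, and matrices are allowed. We write $(a;b)$ for vertical stacking and $(a_{j})_{j}$ for the stack over the children $j$ of the node under discussion.

\begin{definition}[HBS representation]
\label{def:hbs}
Let each node $i$ have \emph{skeleton sizes} $k_{i}^{\row}$ and $k_{i}^{\col}$, both zero at the root. Put $(m_{i}, n_{i}) = (|I_{i}|, |J_{i}|)$ at a leaf and $(m_{i}, n_{i}) = \sum_{j} (k_{j}^{\row}, k_{j}^{\col})$, summed over the children, elsewhere. Matrices $D_{i} \in \C^{m_{i} \times n_{i}}$, $L_{i} \in \C^{m_{i} \times k_{i}^{\row}}$, and $R_{i} \in \C^{k_{i}^{\col} \times n_{i}}$ form an \emph{HBS representation} of $A$ if
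\begin{equation}
 A = \sum_{i} \Psi_{i} D_{i} \Phi_{i},
 \label{eq:hbs}
\end{equation}
where $\Phi_{i}$ and $\Psi_{i}^{*}$ are the restrictions to $J_{i}$ and $I_{i}$ at a leaf, and $\Phi_{i} = (R_{j} \Phi_{j})_{j}$ and $\Psi_{i}^{*} = (L_{j}^{*} \Psi_{j}^{*})_{j}$ elsewhere. The representation is \emph{interpolative} if each $R_{i}$ and each $L_{i}^{*}$ has a set of columns forming an identity matrix.
\end{definition}

When all leaves are at level $\lambda$, (\ref{eq:hbs}) is the familiar telescoping form $D^{(\lambda)} + L^{(\lambda)} (D^{(\lambda-1)} + \cdots) R^{(\lambda)}$, multiplied out. Replacing $(D_{i}, L_{i}, R_{i})$ by $(D_{i}^{*}, R_{i}^{*}, L_{i}^{*})$ gives a representation of $A^{*}$, which is interpolative if the original is. Costs will be expressed through bounds $w_{i} \geq \max\{1, m_{i} + n_{i}\}$ on the node sizes.

Multiplication by $A$ is described by the equations
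\begin{align}
 u_{i} &= R_{i} x_{i}, & y_{i} &= D_{i} x_{i} + L_{i} v_{i} && \text{at every node}, \label{eq:local}\\
 x_{i} &= (u_{j})_{j}, & y_{i} &= (v_{j})_{j} && \text{at every nonleaf node}. \label{eq:link}
\end{align}
For each $x$ they have exactly one solution with $x_{i} = x(J_{i})$ at the leaves. Indeed, the equations on the left give $x_{i} = \Phi_{i} x$ on the way up, and those on the right give $y_{i}$ on the way down. This solution satisfies $y_{i} = (Ax)(I_{i})$ at the leaves. To see this, sum $\Psi_{i} y_{i} = \Psi_{i} D_{i} \Phi_{i} x + \Psi_{i} L_{i} v_{i}$ over all nodes, and cancel $\Psi_{i} y_{i} = \sum_{j} \Psi_{j} L_{j} v_{j}$ for each nonleaf $i$.

\subsection{Matrix compression}
This subsection is needed only if a representation is not given. An \emph{interpolative decomposition} (ID) \cite{CGMR} of a matrix $B$ is a factorization $B = B(:,S) R$ with $R(:,S) = I$. The nonzero rows of the reduced row echelon form of $B$ provide such an $R$ with $|S| = \rank B$. They depend only on the null space of $B$, so they can be computed from any \emph{proxy}, by which we mean a matrix with the same null space.

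Recursive skeletonization visits children before parents. At a leaf, let $I_{i}' = I_{i}$ and $J_{i}' = J_{i}$. Elsewhere, let $I_{i}'$ and $J_{i}'$ be the unions of the children's skeletons $\hat I_{j}$ and $\hat J_{j}$. At each node other than the root, compute the IDs
\[
 A(\bar I_{i}, J_{i}') = A(\bar I_{i}, \hat J_{i}) R_{i}, \qquad A(I_{i}', \bar J_{i})^{*} = A(\hat I_{i}, \bar J_{i})^{*} L_{i}^{*},
\]
where a bar denotes the complement. At every node, let $D_{i}$ be $A(I_{i}', J_{i}')$ with the children's blocks $A(\hat I_{j}, \hat J_{j})$, if any, replaced by zero.

\begin{proposition}
\label{prop:compression}
The result is an interpolative HBS representation of $A$ with $k_{i}^{\col} \leq \rank A(\bar I_{i}, J_{i})$ and $k_{i}^{\row} \leq \rank A(I_{i}, \bar J_{i})$. Suppose that each entry of $A$ costs $\bigO(1)$ operations, and that the two matrices compressed at node $i$ have proxies with $\bigO(w_{i})$ rows that can be formed in $\bigO(w_{i}^{3})$ operations. Then the total cost is $\bigO(\sum_{i} w_{i}^{3})$.
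\end{proposition}

\begin{proof}
Since $\bar I_{i} \subseteq \bar I_{j}$ for each child $j$ of $i$, induction gives $A(\bar I_{i}, J_{i}) = A(\bar I_{i}, \hat J_{i}) R_{i} \Phi_{i}(:,J_{i})$, and likewise for rows. For distinct siblings $j$ and $j'$, it follows that $\Psi_{j} L_{j} A(\hat I_{j}, \hat J_{j'}) R_{j'} \Phi_{j'}$ is the block $A(I_{j}, J_{j'})$ padded with zeros. Thus a nonleaf term of (\ref{eq:hbs}) consists of the blocks of $A$ between distinct children, and a leaf term is the block $A(I_{i}, J_{i})$. These blocks tile $A$. The rank bounds hold because we compress submatrices of the blocks named, and each row reduction costs $\bigO(w_{i}^{3})$.
\end{proof}

\emph{Remark.} For kernel matrices, the IDs and proxies are accurate only to a tolerance $\epsilon$. The same steps then return an interpolative representation of an approximation $A_{\epsilon}$, with the same operation count. As in \cite{HG14}, the problem actually solved is the one for $A_{\epsilon}$.

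\section{Eliminating the equality constraints}
\label{sec:constraints}
From now on, the representation is interpolative. Equations (\ref{eq:local}) and (\ref{eq:link}) are the sparse embedding of \cite{CDGLP,HG14}, written node by node. We solve them as follows. Choose a permutation $\Pi_{i}$ with $R_{i} \Pi_{i} = [\,P_{i} \;\; I\,]$, and define
\[
 X_{i} = \Pi_{i} \begin{bmatrix} I & 0\\ -P_{i} & I \end{bmatrix}, \qquad
 F_{i} = \begin{bmatrix} X_{i} & 0\\ D_{i} X_{i} & L_{i} \end{bmatrix}, \qquad
 s_{i} = (u_{i}; v_{i}).
\]
Given vectors $z_{i} \in \C^{n_{i} - k_{i}^{\col}}$, one for each node, consider the recursion
\begin{equation}
 (x_{i}; y_{i}) = F_{i} \, (z_{i}; s_{i}).
 \label{eq:down}
\end{equation}
It starts at the root, where $s_{i}$ is empty. By (\ref{eq:link}), its left-hand side supplies $s_{j}$ for each child $j$. In particular, $s_{i}$ depends only on the vectors $z_{a}$ at the proper ancestors $a$ of $i$.

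\begin{lemma}
\label{lem:free}
For every choice of $z = (z_{i})$, the values produced by (\ref{eq:down}) at the leaves are $x_{i} = x(J_{i})$ and $y_{i} = (Ax)(I_{i})$ for some $x \in \C^{N}$. The linear map $z \mapsto x$ is a bijection.
\end{lemma}

\begin{proof}
The matrix $X_{i}$ is invertible and $R_{i} X_{i} = [\,0 \;\; I\,]$. Hence $u_{i} = R_{i} x_{i}$ if and only if $x_{i} = X_{i} (z_{i}; u_{i})$ for some $z_{i}$, which is then unique. So (\ref{eq:local}) holds if and only if (\ref{eq:down}) holds for a unique $z_{i}$. The solutions of (\ref{eq:local})--(\ref{eq:link}), which are in bijection with the vectors $x$, are therefore also in bijection with the families $z$.
\end{proof}

\section{Algorithm}
\label{sec:algorithm}
It remains to minimize $\varphi$ over $z$, which is unconstrained. Our only tool is the following form of the QR factorization. A matrix with two blocks of columns can be written as
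\begin{equation}
 [\,B_{1} \;\; B_{2}\,] = Q \begin{bmatrix} T & U\\ 0 & H \end{bmatrix},
 \label{eq:qr}
\end{equation}
where $Q^{*} Q = I$, the block $T$ is in row echelon form with no zero rows, and $H$ has no more rows than columns. To obtain it, apply Gram--Schmidt from left to right, adding a column to $Q$ only when the remainder is nonzero. Any system $Tz = r$ can be solved by setting the nonpivot unknowns to zero and back substituting.

\subsection{Overdetermined systems}
\label{sec:over}
We first compute \emph{some} minimizer of $\varphi$, with no assumption on $A$. This solves the problem if $\rank A = N$ or $\mu > 0$, since the minimizer is then unique.

The precomputation phase visits children before parents. Let $K_{i}$ be the matrix defined by
\[
 K_{i} \, (x_{i}; y_{i}) =
 \begin{cases}
  (\mu x_{i}; y_{i}) & \text{at a leaf},\\
  (H_{j} s_{j})_{j} & \text{elsewhere}.
 \end{cases}
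\]
In the second case, $K_{i}$ is $\diag(H_{j})$ with its columns permuted according to (\ref{eq:link}). Compute the factorization (\ref{eq:qr}) of $K_{i} F_{i}$, with the columns divided between $z_{i}$ and $s_{i}$:
\begin{equation}
 K_{i} F_{i} = Q_{i} \begin{bmatrix} T_{i} & U_{i}\\ 0 & H_{i} \end{bmatrix}.
 \label{eq:factor}
\end{equation}

The solution phase has two passes.
\begin{enumerate}
 \item Going up, set $f_{i} = (0; b(I_{i}))$ at a leaf and $f_{i} = (h_{j})_{j}$ elsewhere. Compute $(g_{i}; h_{i}) = Q_{i}^{*} f_{i}$, divided like the block rows in (\ref{eq:factor}).
 \item Going down, choose $z_{i}$ with $T_{i} z_{i} = g_{i} - U_{i} s_{i}$ and apply (\ref{eq:down}).
\end{enumerate}

\begin{proposition}
\label{prop:squares}
For every $z$, with $x$ as in Lemma~\ref{lem:free},
\begin{equation}
 \varphi(x) = \sum_{i} \| T_{i} z_{i} + U_{i} s_{i} - g_{i} \|^{2} + \sum_{i} \| f_{i} - Q_{i} Q_{i}^{*} f_{i} \|^{2}.
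 \label{eq:squares}
\end{equation}
Consequently, the solution phase returns a minimizer $x$ of $\varphi$, together with $Ax$.
\end{proposition}

\begin{proof}
By (\ref{eq:down}), (\ref{eq:factor}), and the Pythagorean theorem,
\[
 \| K_{i} (x_{i}; y_{i}) - f_{i} \|^{2} = \| T_{i} z_{i} + U_{i} s_{i} - g_{i} \|^{2} + \| H_{i} s_{i} - h_{i} \|^{2} + \| f_{i} - Q_{i} Q_{i}^{*} f_{i} \|^{2}.
\]
Sum this over all nodes. On the left, the leaves contribute $\varphi(x)$ in total, and any other node contributes $\sum_{j} \| H_{j} s_{j} - h_{j} \|^{2}$. These terms cancel the middle terms on the right; the root has no middle term, since its $H_{i}$ has no columns and hence no rows. This proves (\ref{eq:squares}). The second sum in (\ref{eq:squares}) does not depend on $z$, and the downward pass makes the first sum zero. Since every $x$ comes from some $z$, the result is a minimizer.
\end{proof}

\subsection{Underdetermined systems}
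\label{sec:under}
Now let $\mu = 0$, let $A$ have any rank, and let $x_{0}$ be the minimizer just computed. The set of all minimizers is $x_{0} + \ker A$. Its element of least norm is the orthogonal projection of $x_{0}$ onto $(\ker A)^{\perp} = \range A^{*}$, so
\begin{equation}
 A^{+} b = A^{*} \eta \quad \text{for any $\eta$ minimizing $\| A^{*} \eta - x_{0} \|$}.
 \label{eq:minnorm}
\end{equation}
Since $A^{*}$ has an interpolative representation with the same node sizes, a second run of the algorithm, with data $A^{*}$ and $x_{0}$, returns $\eta$ together with $A^{*} \eta = A^{+} b$. Composing two least squares solvers in this way is a standard device in the theory of generalized inverses \cite{BG}.

\subsection{Full rank and conditioning}
This subsection is not used in the proof of the main theorem. It shows that the full-rank problems of \cite{HG14} need no rank decisions, and it bounds the effect of the nonunitary substitution $z \mapsto x$.

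Suppose that $\rank A = N$ or $\mu > 0$. Then every $T_{i}$ is nonsingular. For otherwise, take $b = 0$ and run the downward pass with $z_{a} = 0$ at the proper ancestors of $i$ and with $z_{i}$ a nonzero null vector of $T_{i}$; this gives $x \neq 0$ with $\varphi(x) = 0$. So the first block of $K_{i} F_{i}$ has independent columns, and a thin Householder factorization without pivoting has the form (\ref{eq:qr}). If instead $\rank A = M$ and $\mu = 0$, the same applies to $A^{*}$. One can then apply $A^{+} = ((A^{*})^{+})^{*}$ by performing the adjoints of the steps of the solution phase for $A^{*}$ in reverse order.

\begin{proposition}
Let $\rank A = N$ and $\mu = 0$. Let $\mathbf{T}$ be the map $z \mapsto (T_{i} z_{i} + U_{i} s_{i})$, taken over all nodes, which the downward pass inverts. Then the spectral condition numbers satisfy
\[
 \kappa(\mathbf{T}) \leq (\lambda + 1) \, \alpha \beta \, \kappa(A), \qquad \alpha = \max_{i} \|X_{i}\|, \quad \beta = \max_{i} \|\Phi_{i}\|.
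\]
\end{proposition}

\begin{proof}
Write $x = Zz$. With $b = 0$, (\ref{eq:squares}) reads $\|\mathbf{T} z\| = \|AZz\|$, so $\kappa(\mathbf{T}) \leq \kappa(A) \kappa(Z)$. Since $X_{j} (0; u_{j})$ merely pads $u_{j}$ with zeros and permutes it, the contribution of $z_{i}$ to $x$ is supported in $J_{i}$ and has norm $\|X_{i} (z_{i}; 0)\|$. Conversely, $z_{i}$ is a subvector of $\Phi_{i} x$, so $\|z_{i}\| \leq \beta \|x(J_{i})\|$. The sets $J_{i}$ are disjoint within each of the $\lambda + 1$ levels. Hence $\|Z\| \leq \alpha \sqrt{\lambda + 1}$ and $\|Z^{-1}\| \leq \beta \sqrt{\lambda + 1}$.
\end{proof}

The bound is linear in $\kappa(A)$, though $\beta$ may grow with the depth. It is not a rounding error analysis, and we do not claim the backward stability that is known for unitary HSS solvers \cite{XX}.

\section{Complexity analysis}
\label{sec:complexity}

\begin{theorem}
\label{thm:main}
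Let $A \in \C^{M \times N}$, of any shape and rank, be given by an interpolative HBS representation, and fix $\mu \geq 0$. In exact arithmetic, after a precomputation of $\bigO(\sum_{i} w_{i}^{3})$ operations, the least-norm minimizer of (\ref{eq:objective}) can be computed for each $b$ in $\bigO(\sum_{i} w_{i}^{2})$ operations.
\end{theorem}

\begin{proof}
Correctness follows from Proposition~\ref{prop:squares} and (\ref{eq:minnorm}), using at most two runs of the algorithm. Each $H_{j}$ has at most $k_{j}^{\row} + k_{j}^{\col}$ rows, so $K_{i}$ has at most $m_{i} + n_{i}$ rows. The matrix $F_{i}$ has $m_{i} + n_{i}$ rows and $n_{i} + k_{i}^{\row} \leq n_{i} + m_{i}$ columns. Thus no matrix at node $i$ has a dimension larger than $w_{i}$. The precomputation at that node consists of a bounded number of matrix products and one QR factorization. The solution phase consists of a bounded number of matrix-vector products and one back substitution.
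\end{proof}

To recover Table~\ref{tab:complexity}, fix a dimension $d$, let $M \geq N$, and put $\lambda' = \lceil (\log_{2} N)/d \rceil$. For singular kernels on uniformly distributed points, the model of \cite{HG12,HG14} is that the skeleton sizes at level $l$ are $\bigO(k_{l})$, where
\begin{equation}
 k_{l} =
 \begin{cases}
  1 + t & \text{if $d = 1$},\\
  2^{(d-1)t} & \text{if $d > 1$},
 \end{cases}
 \qquad t = \max\{\lambda' - l, 0\}.
 \label{eq:ranks}
\end{equation}
The formula in \cite[\S5]{HG14} is printed with $l$ in place of $\lambda' - l$. The ranks grow toward the root, and (\ref{eq:ranks}) is the reading under which the sums there hold.

\begin{corollary}
\label{cor:complexity}
In Theorem~\ref{thm:main}, let $M \geq N$, and suppose that the tree has $\bigO(M+N)$ nodes, at most $2^{d}$ children per node, and $\bigO(1)$ indices per leaf.
\begin{enumerate}
 \item[(a)] If the skeleton sizes are bounded, or obey (\ref{eq:ranks}) with $d = 1$, then both phases cost $\bigO(M+N)$.
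 \item[(b)] If they obey (\ref{eq:ranks}) with $d > 1$, then the precomputation costs $\bigO(M + N^{3(1-1/d)})$. Each solution costs $\bigO(M + N \log N)$ for $d = 2$ and $\bigO(M + N^{2(1-1/d)})$ for $d > 2$.
\end{enumerate}
For $M < N$, the same holds with $M$ and $N$ interchanged throughout.
\end{corollary}

\begin{proof}
We estimate $\sum_{i} w_{i}^{q}$ for $q = 2, 3$. For bounded skeleton sizes, take $w_{i} = \bigO(1)$. Under (\ref{eq:ranks}), take $w_{i}$ to be a constant multiple of $k_{l}$ at level $l$, which is possible because $k_{l+1} \leq k_{l}$. The levels $l \geq \lambda'$ contribute $\bigO(M+N)$ in all. Level $\lambda' - t$ has at most $2^{d(\lambda' - t)} = \bigO(2^{-dt} N)$ nodes, so
\[
 \sum_{i} w_{i}^{q} = \bigO\Bigl( M + N + N \sum_{t=1}^{\lambda'} 2^{-dt} k_{\lambda' - t}^{q} \Bigr).
\]
For $d = 1$, the last sum is at most $\sum_{t \geq 1} 2^{-t} (1+t)^{q} < \infty$. For $d > 1$, it is geometric with ratio $2^{q(d-1) - d}$. The ratio is $1$ when $d = q = 2$, and the sum is then $\lambda'$. In the other cases the ratio exceeds $1$, and the sum is $\bigO(N^{q(1-1/d) - 1})$. Finally, Theorem~\ref{thm:main} does not distinguish between $M$ and $N$.
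\end{proof}

If $A$ is given by its entries, its off-diagonal ranks obey the same bounds, and proxies are available as in Proposition~\ref{prop:compression} for these $w_{i}$, then compression also costs $\bigO(\sum_{i} w_{i}^{3})$. The precomputation bounds therefore include it, as they do in \cite{HG14}.

\section{Generalizations and conclusions}
\label{sec:conclusion}
We have derived the complexity bounds of \cite{HG14} from the substitution (\ref{eq:down}) and the identity (\ref{eq:squares}), without iteration and without assumptions on the rank or conditioning of $A$.

The restriction to interpolative representations is easily removed. Given any HBS representation, go up the tree and compute an ID $R_{j} = B_{j} R_{j}'$ at each node. Replace $R_{j}$ by $R_{j}'$, and multiply the parent's $D_{i}$ and $R_{i}$ on the right by $\diag(B_{j})$. Treat the $L_{j}^{*}$ in the same way. This leaves every term of (\ref{eq:hbs}) unchanged, increases no dimension, and costs $\bigO(\sum_{i} w_{i}^{3})$.

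The objective enters only through $K_{i}$ and $f_{i}$ at the leaves, so diagonal weights on the residual or on $x$ need no new argument. The updating and downdating methods of \cite[\S6]{HG14} use the solver only to apply $A^{+}$, and can be used with this one unchanged. We have not studied the behavior of the algorithm in floating point. Lemma~\ref{lem:free} holds for any invertible $X_{i}$ with $R_{i} X_{i} = [\,0 \;\; I\,]$, and this freedom may be useful in such a study.

\end{document}
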